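# A short correctness proof for selective updates in a class of monotone optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consolini, Laurini and Locatelli showed that an increasing function can be maximized under monotone constraints $a\le x\le g(x)$ by updating one variable at a time, in any order. We prove their correctness theorem from one inequality and one loop invariant, with no use of lattice theory, compactness, continuity or fixed point theorems. For the linear subcase, we derive their contraction and acceleration results from a single matrix identity. The acceleration result needs an additional hypothesis, as we show by an example.

***Index terms—*** Monotone constraints, Selective updates, Loop invariants, Jacobi iteration

## 1 Introduction

This paper concerns the optimization problems that can be written as

$$\max_x f(x)\quad\text{subject to}\quad a\le x\le g(x). \tag{1}$$

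Here $a\in\mathbb R^n$, and $f:\mathbb R^n\to\mathbb R$ is strictly increasing in each variable. The map $g:\mathbb R^n\to\mathbb R^n$ is monotone ($x\le y$ implies $g(x)\le g(y)$), and its component $g_i$ does not depend on the $i$-th variable. Moreover, some $U\in\mathbb R^n$ satisfies

$$g(x)\le U\quad\text{for every feasible }x. \tag{2}$$

The linear subcase is

$$\max_x f(x)\quad\text{subject to}\quad 0\le x\le\bigwedge_{\ell\in\mathcal L}\{A_\ell x+b_\ell\},\quad x\le U, \tag{3}$$

where $\mathcal L$ is finite and the matrices $A_\ell$ and vectors $b_\ell$ are nonnegative. Both classes are taken from Consolini, Laurini and Locatelli [5], who also require $f$ and $g$ to be continuous. All references to [5] are to its arXiv version.

Section 1.1 recalls where these problems come from. Section 2 proves the main theorem of [5], the correctness of the selective update algorithm. Sections 3 and 4 treat Problem (3), and their proofs are in the appendix. Earlier work is cited for credit only, and no proof depends on it.

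### 1.1 Origin of Problems (1) and (3)

As explained in [5], Problem (3) arises when one discretizes minimum-time speed planning or a discounted Hamilton–Jacobi–Bellman equation. Its order structure is older. Cottle and Veinott [6] studied polyhedra with a least element, and Tamir [11] obtained least solutions for nonlinear Z-functions. The diagonal rescaling used for Problem (3) is that of Jacobi value iteration, for which see [9, Section 6.3.3] and [8].

### 1.2 Statement of Contribution

- We give a shorter proof of all five parts of the correctness theorem [5, Proposition 2.9]. The original proof compares the iterates with a fixed point of $g$. That point is obtained through closure under maxima, a compactness argument, a criterion for complete lattices and the Knaster–Tarski theorem. We replace this whole chain with the one-line inequality (4). A single observation on the residual then gives both its sign and the exact content of the queue. The latter is needed in [5], but is not verified there.
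- We derive the reformulation, contraction and acceleration results [5, Propositions 3.1, 3.5 and 4.1] from identity (7). This removes an external lemma on Lipschitz maps and the solution of a quadratic inequality. The acceleration result is false as printed, and we prove a corrected form.

The individual ideas are classical and are credited where they occur. What we contribute is a shorter derivation.

### 1.3 Notation

We write $[x]_i$ and $[A]_{ij}$ for the entries of vectors and matrices, and $\mathbf 1$ for the all-ones vector. Inequalities, suprema and minima ($\wedge$, $\bigwedge$) of vectors are componentwise. We set $\|x\|_1=\sum_i|[x]_i|$, and $\|\cdot\|_\infty$ is the maximum norm or the matrix norm it induces. The *residual* of $x$ is the vector $x-g(x)$.

## 2 Solution of Problem (1)

Let $\Sigma=\{x: a\le x\le g(x)\}$. We assume that $\Sigma\neq\varnothing$, which is weaker than the standing assumption $a\in\Sigma$ of [5, Section 2]. By (2), the componentwise supremum

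$$x^+:=\sup\Sigma$$

is finite, and $a\le x^+\le U$. If $x\ge x^+$, then every $y\in\Sigma$ satisfies $y\le g(y)\le g(x)$. Taking the supremum over $y$ gives

$$x\ge x^+\ \Longrightarrow\ g(x)\ge x^+. \tag{4}$$

The next proposition identifies $x^+$ with the vector of the same name in [5]. Its argument is Tarski's [12]. The correctness proof will not use it.

**Proposition 2.1.** *The vector $x^+$ is the greatest element of $\Sigma$, a fixed point of $g$, and the unique optimal solution of Problem (1).*

*Proof.* By (4) and monotonicity, $a\le x^+\le g(x^+)\le g(g(x^+))$. Thus both $x^+$ and $g(x^+)$ belong to $\Sigma$, which forces $g(x^+)=x^+$. Every other feasible point lies below $x^+$, so it has a strictly smaller value of $f$. ∎

**Definition 2.2.** For $\epsilon>0$, an *$\epsilon$-solution* of (1) is a vector $x\ge a$ with $\|x-g(x)\|_\infty\le\epsilon$.

### 2.1 Selective updates for Problem (1)

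For each $i$, let $\mathcal N(i)\subseteq\{1,\dots,n\}\setminus\{i\}$ contain every $j$ such that $g_j$ depends on $[x]_i$. The procedure below is Algorithm 2 of [5]. There, $Q$ is a priority queue that holds each index at most once. Priorities affect only the choice in line 3, so we treat $Q$ as a set and allow any choice.

**Algorithm 1.** Selective updates, with input $x_0,\epsilon,g,a$.

```
1  x := x_0;   ξ := x − g(x);   Q := { j : [ξ]_j > ε }
2  while Q ≠ ∅ do
3      remove an index i from Q
4      [x]_i := [x]_i − [ξ]_i
5      for j in N(i):  [ξ]_j := [x]_j − g_j(x);  if [ξ]_j > ε, add j to Q
6      [ξ]_i := 0
7  return x and feasible := (x ≥ a)
```

The closest general results that we know are those of Apt [1, Theorem 11], Bond and Levine [4], and Garg and Garg [7, Theorem 1]. They concern exact computation, with no tolerance. Termination in [1] relies on a finite chain condition, the variables in [4] are integers, and [7] assumes a finite lattice and a fair schedule. Describing the work list by a loop invariant is standard, as in [1].

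The observation in italics in the proof below comes from the off-diagonal antitonicity of $x-g(x)$, a property that Rheinboldt [10] used for Gauss–Seidel iterations. Its consequence for $Q$ is familiar from chip-firing [2], where a vertex that can fire remains able to do so while others fire.

We now come to the main theorem.

**Proposition 2.3.** *Let $\epsilon>0$, $x_0\ge x^+$ and $g(x_0)\le x_0$. For all choices made in line 3 of Algorithm 1:*

*i) $x\ge x^+$ and $x\ge g(x)$ throughout the run.*

*ii) Whenever line 2 is reached, $x=g(x)+\xi$ and $\xi\ge0$.*

*iii) The algorithm stops after at most $\|x_0-x^+\|_1/\epsilon$ passes through the loop.*

*iv) The output "feasible" is true.*

*v) The output $x$ is an $\epsilon$-solution of Problem (1).*

*Proof.* We show that, whenever line 2 is reached,

$$x\ge x^+,\qquad \xi=x-g(x)\ge0,\qquad Q=\{j:[\xi]_j>\epsilon\}. \tag{5}$$

This holds after line 1. Suppose that it holds at the start of a pass, and that $i$ is removed from $Q$. Line 4 lowers $[x]_i$ by more than $\epsilon$, to the value $g_i(x)$, which is at least $[x^+]_i$ by (4). In this step,

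> *component $i$ of the residual becomes zero, and no other component decreases.*

Indeed, $g_i$ does not depend on $[x]_i$, while for $j\ne i$ the value $[x]_j$ is unchanged and $g_j(x)$ cannot increase. So the residual stays nonnegative, and the indices left in $Q$ still have residual above $\epsilon$. Besides component $i$, only those in $\mathcal N(i)$ can have changed. Lines 5 and 6 record the new values and add to $Q$ the indices whose new value exceeds $\epsilon$. This restores (5).

Since only line 4 changes $x$, (5) gives i) and ii). Each pass lowers the nonnegative number $\sum_j[x-x^+]_j$ by more than $\epsilon$, which gives iii). At the end, $x\ge x^+\ge a$, and $Q=\varnothing$ yields $0\le x-g(x)\le\epsilon\mathbf 1$. This gives iv) and v). ∎

**Remark 2.4.** Two inequality signs differ from those printed in [5].

First, the hypothesis there reads $g(x_0)\ge x_0$, although the induction needs $g(x_0)\le x_0$. Together with $x_0\ge x^+$, the printed hypothesis gives $x_0\in\Sigma$, hence $x_0=x^+$. The printed statement is therefore the special case of Proposition 2.3 in which the algorithm stops at once, with zero residual.

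Second, [5] defines $\epsilon$-solutions by a strict inequality but proves the weak one. For general $x_0$ the strict one can fail: take $n=1$, $a=0$, $g\equiv0$ and $x_0=\epsilon$. If the tests in lines 1 and 5 are changed to "$\ge\epsilon$", the same proof gives the strict inequality.

**Remark 2.5.** The hypothesis $g(x_0)\le x_0$ serves only for the sign of $\xi$ in (5). From any $x_0\ge x^+$, for instance $x_0=U$, the algorithm still stops, and its output $x_\epsilon$ satisfies

$$x^+\le x_\epsilon\le x_0,\qquad x_\epsilon\le g(x_\epsilon)+\epsilon\mathbf 1 .$$

If $g$ is continuous, every limit point of $x_\epsilon$ as $\epsilon\to0$ is thus feasible and at least $x^+$. Hence $x_\epsilon\to x^+$, without the condition on difference quotients imposed in [5, Proposition 2.6].

## 3 Solution of Problem (3)

Let $D_\ell$ be the diagonal part of $A_\ell$. As in [5], its entries are assumed to be smaller than 1, since a row with a diagonal entry of at least 1 imposes no constraint on $x\ge0$. Set

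$$P_\ell=I-D_\ell,\qquad \hat A_\ell=P_\ell^{-1}(A_\ell-D_\ell),\qquad \hat b_\ell=P_\ell^{-1}b_\ell,$$

$$\bar g(x)=\bigwedge_{\ell\in\mathcal L}\{A_\ell x+b_\ell\}\wedge U,\qquad 
\hat g(x)=\bigwedge_{\ell\in\mathcal L}\{\hat A_\ell x+\hat b_\ell\}\wedge U. \tag{6}$$

Each $\hat A_\ell$ is nonnegative with zero diagonal, and

$$I-\hat A_\ell=P_\ell^{-1}(I-A_\ell). \tag{7}$$

Applied to a vector $x$, this identity gives Propositions 3.1 and 3.2 of [5].

**Proposition 3.1.** *Let $U\ge0$. Then Problem (3) is feasible and coincides with Problem (1) for $a=0$ and $g=\hat g$. Its optimal solution satisfies $x^+=\hat g(x^+)=\bar g(x^+)$.*

Applied to $\mathbf 1$, the same identity gives Proposition 3.5 of [5]. From now on, $d=\min_{\ell,i}[A_\ell]_{ii}$.

**Proposition 3.2.** *Suppose that*

$$\|A_\ell\|_\infty\le\gamma<1\quad\text{for all }\ell\in\mathcal L. \tag{8}$$

*Then $\|\hat g(x)-\hat g(y)\|_\infty\le\hat\gamma\|x-y\|_\infty$ for all $x,y\in\mathbb R^n$, where*

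$$\hat\gamma:=\max_{\ell,i}\frac{\gamma-[D_\ell]_{ii}}{1-[D_\ell]_{ii}}=1-\frac{1-\gamma}{1-d}\le\gamma. \tag{9}$$

**Remark 3.3.** For $g=\hat g$, the starting point $x_0=U$ meets the hypotheses of Proposition 2.3, whether or not (8) holds. Following Algorithm 3 of [5], one can store the vectors $\eta_\ell=\hat A_\ell x+\hat b_\ell$ and, after line 4, subtract from each $\eta_\ell$ the $i$-th column of $\hat A_\ell$ multiplied by $[\xi]_i$. This preserves $\hat g(x)=\bigwedge_\ell\eta_\ell\wedge U$. The iterates are unchanged, so Proposition 2.3 covers this implementation too.

## 4 Convergence Speed Comparison

One step of $\hat g$ leaves at most a fraction $\hat\gamma$ of the error. Between $x^+$ and $U$, one step of $\bar g$ leaves at least a fraction $d$. The threshold on $\Delta$ in [5, Proposition 4.1] ensures that $\hat\gamma<d$, which leads to the following result.

**Proposition 4.1.** *Let $U\ge0$, and let (8) hold with $\gamma>0$.*

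*i) If $x_0\ge x^+$, all iterates of $x_0$ under $\bar g$ or under $\hat g$ are at least $x^+$.*

*ii) Suppose that*

$$d\ge(1-\Delta)\gamma,\qquad 0\le\Delta<\frac{\sqrt{1-\gamma}-(1-\gamma)}{\gamma}. \tag{10}$$

*Let $x\ge x^+$ and $x\neq x^+$, and assume that either $x\le U$ or $\bigwedge_\ell\{A_\ell x+b_\ell\}\le U$. Then*

$$\|\hat g(x)-x^+\|_\infty<\|\bar g(x)-x^+\|_\infty. \tag{11}$$

The condition $x\le U$ holds automatically after the first step of either iteration. The separate bound on off-diagonal row sums assumed in [5] is not needed.

**Remark 4.2.** In [5], the lower bound in i) is misprinted as $x_0$, and (11) is asserted for every $x\ge x^+$. That assertion fails at $x=x^+$, where both sides vanish. It can also fail when the bound $U$ is active, a case that the original proof omits. Take a single matrix, with

$$A_1=\begin{pmatrix}0.5&0\\0.1&0.5\end{pmatrix},\quad b_1=0,\quad U=\begin{pmatrix}0\\1\end{pmatrix},\quad\gamma=0.64,\quad\Delta=0.25 .$$

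All hypotheses of [5, Proposition 4.1] hold:

- the norm of $A_1$ is $0.6<\gamma$;
- the diagonal entries exceed $(1-\Delta)\gamma=0.48$;
- the off-diagonal row sums are below $\Delta\gamma=0.16$;
- the threshold in (10) is $0.375>\Delta$.

Here $x^+=0$. At $x=(1,0)^T$ we find $\bar g(x)=(0,0.1)^T$ and $\hat g(x)=(0,0.2)^T$, so (11) is reversed.

## Appendix: Proofs of the Results on Problem (3)

### A.1 Proof of Proposition 3.1

The number $[x-\bar g(x)]_i$ is the maximum of $[x-U]_i$ and the finitely many numbers $[x-A_\ell x-b_\ell]_i$. By (7),

$$x-\hat A_\ell x-\hat b_\ell=P_\ell^{-1}(x-A_\ell x-b_\ell).$$

Passing from $\bar g$ to $\hat g$ therefore multiplies each of these numbers by a positive factor, which preserves the sign of their maximum. So $x\le\bar g(x)$ is equivalent to $x\le\hat g(x)$, and the two maps have the same fixed points.

The map $\hat g$ is continuous and monotone, $\hat g_i$ does not depend on $[x]_i$, $\hat g\le U$, and $\hat g(0)\ge0$. Hence (3) is a feasible instance of (1), and Proposition 2.1 applies. ∎

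### A.2 Proof of Proposition 3.2

The relations in (9) follow from $\frac{\gamma-s}{1-s}=1-\frac{1-\gamma}{1-s}$ and $0\le d\le\gamma$, which also give $\hat\gamma\ge0$. By (7) and (8),

$$\hat A_\ell\mathbf 1=\mathbf 1-P_\ell^{-1}(\mathbf 1-A_\ell\mathbf 1)\le\mathbf 1-\frac{1-\gamma}{1-d}\,\mathbf 1=\hat\gamma\mathbf 1 .$$

We conclude by Blackwell's argument [3]. Let $t=\|x-y\|_\infty$. Then $x\le y+t\mathbf 1$, so $\hat A_\ell x\le\hat A_\ell y+\hat\gamma t\mathbf 1$ for every $\ell$. Adding $\hat b_\ell$ and taking the minimum in (6) gives $\hat g(x)\le\hat g(y)+\hat\gamma t\mathbf 1$. Exchanging $x$ and $y$ completes the proof. ∎

### A.3 Proof of Proposition 4.1

i) Both maps are monotone and fix $x^+$.

ii) By (10), $1-d\le1-\gamma+\Delta\gamma<\sqrt{1-\gamma}$. Hence $1-\hat\gamma=\frac{1-\gamma}{1-d}>1-d$, that is, $\hat\gamma<d$.

Put $e=x-x^+\ge0$. Since $x^+$ is feasible and $A_\ell\ge dI$ entrywise,

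$$A_\ell x+b_\ell=(A_\ell x^++b_\ell)+A_\ell e\ge x^++de\quad\text{for all }\ell.$$

Also $x\ge x^++de$, so either assumption on $U$ yields $U\ge x^++de$. Thus $\bar g(x)-x^+\ge de\ge0$. Using Proposition 3.2 and $e\ne0$, we obtain

$$\|\hat g(x)-x^+\|_\infty\le\hat\gamma\|e\|_\infty<d\|e\|_\infty\le\|\bar g(x)-x^+\|_\infty. \qquad ∎$$
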